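\documentclass[10pt]{article}

\usepackage{amsmath,latexsym,amssymb,amsthm}

\numberwithin{equation}{section} \allowdisplaybreaks

\newtheorem{theorem}{\bf\normalsize Theorem}[section]
\newtheorem{corollary}[theorem]{\bf\normalsize Corollary}
\newtheorem{lemma}[theorem]{\bf\normalsize Lemma}
\newtheorem{proposition}[theorem]{\bf\normalsize Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{\bf\normalsize Remark}

\begin{document}

\title{A short proof of Guan's tail estimate for the covariance matrix in Eldan's stochastic localization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the stochastic localization, in the form of Lee and Vempala, of an isotropic log-concave measure on $\mathbb{R}^n$. Guan proved that the expected number of eigenvalues of the covariance matrix exceeding $8/3$ at time $t$ is at most $2e^{-ct^{-1/2}}n$. We prove this by applying It\^o's formula to one explicit potential, starting from time zero. No induction over time scales and no preliminary small-time estimate of the operator norm are needed. The geometric input, as in Guan's proof, is Klartag's improved Lichnerowicz inequality. The argument also covers stopping times, and every level $R>1$ with $c$ depending on $R$.
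\end{abstract}

\noindent\textbf{\small AMS Subject Classification: Primary 52A23; Secondary 60H30}

\section{Introduction}

Throughout, $\mu$ is a probability measure on $\mathbb{R}^n$, $n\geq1$, with a log-concave density $\rho$. We assume that it is isotropic, that is, centered with identity covariance. Let $(B_t)$ be a standard Brownian motion in $\mathbb{R}^n$. Eldan's stochastic localization \cite{E13}, in the form used by Lee and Vempala \cite{LV24}, is the family of random probability measures $\mu_t(dx)=\rho_t(x)dx$ given by
\begin{align}
d\rho_t(x)=\rho_t(x)\langle x-a_t,dB_t\rangle,\qquad \rho_0=\rho,\qquad a_t=\int x\,d\mu_t(x).\label{sl}
\end{align}
We write
\[
A_t=\int (x-a_t)\otimes(x-a_t)\,d\mu_t(x)
\]
and list the eigenvalues of $A_t$, with multiplicity, as $0<\lambda_{1;t}\leq\cdots\leq\lambda_{n;t}$. The survey \cite{KL24} gives the background.

Guan \cite{G24} discovered that few of these eigenvalues become large before a time which is independent of $n$. His method led to the solutions of the slicing and thin-shell problems by Klartag and Lehec \cite{KL25,KL25B}. The main result of his later paper \cite[Proposition 1.1]{G25} is the case $R=8/3$ of the following statement. Our purpose is to give it a short proof.

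\begin{proposition}\label{tail}
There is a universal constant $c>0$ such that, for every $n\geq 1$, every isotropic log-concave probability measure $\mu$ on $\mathbb{R}^n$ and every $R>1$,
\begin{align}
\sum_{i=1}^n\mathbb{P}(\lambda_{i;t}>R)\leq 2\exp\Big(-c\Big(1-\frac1R\Big)^2t^{-1/2}\Big)\,n,\qquad t>0.\label{main}
\end{align}
\end{proposition}

We obtain it by Markov's inequality from a moment estimate.

\begin{proposition}\label{moment}
For every isotropic log-concave probability measure $\mu$ on $\mathbb{R}^n$ and every real $p\geq300$,
\begin{align}
\mathbb{E}\sum_{i=1}^n\lambda_{i;t}^2\Big(1-\frac1{\lambda_{i;t}}\Big)_+^p\leq\big(300\,p\sqrt t\,\big)^{p/2}n,\qquad t>0.\label{mom}
\end{align}
\end{proposition}

The usual way to study $A_t$ is to follow a potential $F_t=\mathrm{Tr}f(A_t)$. High powers were used in \cite{E13,LV24}. They control $\|A_t\|_{op}$, but only up to a time which shrinks with $n$. Chen \cite{C21} showed that the expectations of power potentials grow at most polynomially in time; see also \cite{KL22}. The functions $f$ of \cite{G24,G25} are glued from an exponential piece and a quadratic piece. Their differential inequality contains a term $Ct^{-1}\mathbb{E}F_t$, whose coefficient is not integrable at zero. For this reason the proof in \cite{G25} starts from an operator norm estimate at a time of order at most $(\log n)^{-2}$. It then passes through a number of time intervals which is unbounded in $n$, with a new function and a new threshold on each. Klartag and Lehec \cite[Section 5]{KL25B} gave a variant for stopping times, with $t^{-1/8}$ in place of $t^{-1/2}$; see also \cite[Section 7.3]{KV25}. It too iterates over a sequence of functions, thresholds and times.

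Here the iteration is replaced by the single function
\begin{align}
f(\lambda)=\lambda^2\Big(1-\frac r\lambda\Big)^p\quad(\lambda>r),\qquad f(\lambda)=0\quad(\lambda\leq r),\label{f}
\end{align}
with $r$ slightly larger than $1$. It has three useful features.
\begin{itemize}
\item Its second derivative is nondecreasing. Hence the drift can be estimated without splitting the spectrum into ranges.
\item It grows quadratically for every $p$, and vanishes to order $p$ at $r$. As a result the drift of $F_t$ is at most $\frac{p}{8t}F_t$ plus a multiple of $t^{p/4-1}$. The weight $t^{-p/8}$ removes the first term and leaves the second integrable at zero.
\item It vanishes near $1$. Hence every path of $F_t$ is zero for a while, and the singular weight can be used from time zero with no initial estimate.
\end{itemize}

What is new is the choice (\ref{f}) and the integration from time zero. The use of potentials with quadratic growth that discount the small eigenvalues is due to Guan. So are the third moment estimate and the grouping by the largest index in Lemma \ref{drift}, which correspond to (2.22) and (2.17) in \cite{G24}; both are proved in full below. Besides It\^o calculus and Pr\'ekopa's theorem, the two propositions rely only on Klartag's inequality (\ref{kla}). That is a statement about one fixed measure, and the proofs in \cite{G24,G25,KL25B} use it as well.

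Stronger geometric inputs have recently become available. Letwin \cite{L26} proved a dimension-free variance bound for quadratic forms (see also \cite{CK26,B26}), and the KLS conjecture was proved in \cite{BK26,BKL26,SZ26}. We use none of these for Propositions \ref{tail} and \ref{moment}. Guan \cite[Remark 2.3]{G25} pointed out that KLS, inserted in his induction, improves $t^{-1/2}$ to $t^{-1}$. Remark \ref{sharp} shows that, given Letwin's bound, this improvement needs no induction either.

We write $x_+=\max\{x,0\}$, and $\mathrm{Tr}$ and $\|\cdot\|_{op}$ for the trace and the operator norm. The symbols $\mathbb{P}$ and $\mathbb{E}$ refer to the Brownian motion. Positive universal constants are denoted by $c$ and $C$.

\section{Proofs}

We first recall the standard facts that we use. A probability measure is $t$-uniformly log-concave if its density is $e^{-t|x|^2/2}$ times a log-concave function. This property is preserved by translations and rotations and, by Pr\'ekopa's theorem, by taking marginals. Klartag's improved Lichnerowicz inequality \cite[Theorem 1.3]{K23} states that if $\nu$ is a $t$-uniformly log-concave probability measure on $\mathbb{R}^k$ and $t>0$, then every locally Lipschitz $g\in L^2(\nu)$ satisfies
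\begin{align}
\mathrm{Var}_\nu(g)\leq\sqrt{\frac{\|\mathrm{Cov}(\nu)\|_{op}}{t}}\int|\nabla g|^2d\nu.\label{kla}
\end{align}
The measure $\mu_t$ is $t$-uniformly log-concave. Taking $g$ linear in (\ref{kla}) gives the classical bound
\begin{align}
\lambda_{n;t}\leq 1/t,\qquad t>0.\label{lic}
\end{align}

At a given time $t$, write $\lambda_i=\lambda_{i;t}$. Let $y_1,\dots,y_n$ be the coordinates of $x-a_t$ in a corresponding orthonormal eigenbasis of $A_t$, and put $u_{ijk}=\int y_iy_jy_k\,d\mu_t$. For $f\in C^2(\mathbb{R})$ and $F_t=\mathrm{Tr}f(A_t)$, It\^o's formula reads $dF_t=\langle v_t,dB_t\rangle+D_t\,dt$, where
\begin{align}
v_t&=\int\big\langle f'(A_t)(x-a_t),x-a_t\big\rangle(x-a_t)\,d\mu_t(x),\label{v}\\
D_t&=\frac12\sum_{i,j,k=1}^n\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}\,u_{ijk}^2-\sum_{i=1}^n\lambda_i^2f'(\lambda_i).\label{D}
\end{align}
The quotient means $f''(\lambda_i)$ if $\lambda_i=\lambda_j$. The processes $A_t$, $v_t$ and $D_t$ are adapted and continuous on $[0,\infty)$. These formulas are well known \cite{KL22,KL24}, and their derivation is recalled in the Appendix.

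\begin{lemma}\label{drift}
Suppose that $f\in C^2(\mathbb{R})$, that $f'\geq0$, and that $f''$ is nonnegative and nondecreasing. Then
\[
D_t\leq 6\,t^{-1/2}\sum_{k=1}^n\lambda_k^{5/2}f''(\lambda_k),\qquad t>0.
\]
\end{lemma}

\begin{proof}
Put $S_k=\sum_{i,j\leq k}u_{ijk}^2$. The quotient in (\ref{D}) is at most $f''(\lambda_{\max\{i,j,k\}})$, and $u_{ijk}$ is symmetric in its indices. The largest index has three possible positions, so
\begin{align}
D_t\leq\frac32\sum_{k=1}^nf''(\lambda_k)S_k.\label{sym}
\end{align}
Fix $k$ and let $\nu$ be the law of $(y_1,\dots,y_k)$ under $\mu_t$. It is centered and $t$-uniformly log-concave, with covariance $\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. The quadratic form $g(y)=\sum_{i,j\leq k}u_{ijk}y_iy_j$ satisfies
\[
\int y_k\,g\,d\nu=S_k,\qquad \int|\nabla g|^2d\nu=4\sum_{i,j\leq k}\lambda_ju_{ijk}^2\leq4\lambda_kS_k.
\]
By the Cauchy--Schwarz inequality and (\ref{kla}),
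\begin{align}
S_k^2\leq\lambda_k\mathrm{Var}_\nu(g)\leq4\,t^{-1/2}\lambda_k^{5/2}S_k.\label{S}
\end{align}
Thus $S_k\leq4t^{-1/2}\lambda_k^{5/2}$, and (\ref{sym}) gives the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{moment}]
Fix $p\geq300$ and $r\in(1,6/5]$. Define $f$ by (\ref{f}) and set $F_t=\mathrm{Tr}f(A_t)$.\medskip

\noindent\textbf{1) The test function.}
For $\lambda>r$ put $z=1-r/\lambda$, so that $f=\lambda^2z^p$ and $z'=r/\lambda^2$. Then
\begin{align*}
f'&=2\lambda z^p+prz^{p-1},\\
f''&=2z^p+2pr\lambda^{-1}z^{p-1}+p(p-1)r^2\lambda^{-2}z^{p-2},\\
f'''&=p(p-1)(p-2)r^3\lambda^{-4}z^{p-3}.
\end{align*}
All three are positive and tend to zero as $\lambda\downarrow r$, so Lemma \ref{drift} applies to $f$. Moreover,
\begin{align}
\lambda^2f''\leq3f+2p^2r^2z^{p-2}\leq3f+3p^2\lambda^{-1}f^{1-2/p},\qquad\lambda>r.\label{key}
\end{align}
The first inequality uses $2pr\lambda z\leq\lambda^2z^2+p^2r^2$. The second uses $2r^2\leq3$ and $f^{1-2/p}=\lambda^{2-4/p}z^{p-2}\geq\lambda z^{p-2}$.\medskip

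\noindent\textbf{2) The drift.}
Let $t>0$ and $b=300p\sqrt t$. If $r<\lambda\leq1/t$, then (\ref{key}) and $18\leq300/16\leq p/16$ give
\begin{align}
6t^{-1/2}\lambda^{5/2}f''\leq\frac{18}{t}f+\frac{18p^2}{\sqrt t}f^{1-2/p}
\leq\frac p{16t}\big(f+bf^{1-2/p}\big)\leq\frac p{8t}\big(f+b^{p/2}\big).\label{scalar}
\end{align}
The last step holds because $bf^{1-2/p}\leq\max\{f,b^{p/2}\}$. For $\lambda\leq r$ the left side of (\ref{scalar}) is zero. By Lemma \ref{drift} and (\ref{lic}), therefore,
\begin{align}
D_t\leq\frac p{8t}\big(F_t+Kt^{p/4}\big),\qquad K=(300p)^{p/2}n.\label{ineq}
\end{align}

\noindent\textbf{3) Integration from time zero.}
Since $\|A_0\|_{op}=1<r$ and $A_s$ is continuous, almost every path has an initial time interval on which $\|A_s\|_{op}<r$. On that interval $F_s$, $v_s$ and $D_s$ all vanish. Hence
\[
N_t=\int_0^ts^{-p/8}\langle v_s,dB_s\rangle
\]
is a well-defined continuous local martingale with $N_0=0$. Apply the product rule to $s^{-p/8}F_s$ on $[\varepsilon,t]$ and let $\varepsilon\downarrow0$. With (\ref{ineq}) we get, almost surely for all $t>0$,
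\begin{align}
0\leq t^{-p/8}F_t=N_t+\int_0^ts^{-p/8}\Big(D_s-\frac p{8s}F_s\Big)ds\leq N_t+Kt^{p/8}.\label{path}
\end{align}
In particular, on each bounded time interval $N$ is bounded below by a constant. By Fatou's lemma it is a supermartingale, so $\mathbb{E}N_t\leq0$. Taking expectations in (\ref{path}) gives $\mathbb{E}F_t\leq Kt^{p/4}$. As $r\downarrow1$, monotone convergence yields (\ref{mom}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{tail}]
Put $\delta=1-1/R$ and $p=\delta^2/(300e\sqrt t)$. An eigenvalue larger than $R$ contributes at least $\delta^p$ to the sum in (\ref{mom}). So if $p\geq300$,
\[
\sum_{i=1}^n\mathbb{P}(\lambda_{i;t}>R)\leq\delta^{-p}\big(300p\sqrt t\,\big)^{p/2}n=e^{-p/2}n.
\]
If $p<300$, the left side is at most $n\leq2e^{-1/2}n$. In both cases it is at most $2e^{-p/600}n$. This is (\ref{main}) with $c=1/(180000\,e)$.
\end{proof}

\begin{remark}\label{stop}
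Let $\tau$ be a stopping time. Evaluating (\ref{path}) at $t\wedge\tau=\min\{t,\tau\}$ gives
\[
t^{-p/8}F_{t\wedge\tau}\leq N_{t\wedge\tau}+Kt^{p/8},
\]
which also holds when $\tau=0$. By optional stopping, $\mathbb{E}N_{t\wedge\tau}\leq0$. Thus (\ref{main}) and (\ref{mom}) remain true with $\lambda_{i;t\wedge\tau}$ in place of $\lambda_{i;t}$ and the same right sides. This gives the stopping time estimate of \cite[Section 5]{KL25B} with exponent $1/2$ instead of $1/8$.
\end{remark}

The moment bound of \cite[Corollary 2.4]{G25} follows from the tail estimate as it does there.

\begin{corollary}\label{cor}
For every isotropic log-concave probability measure $\mu$ on $\mathbb{R}^n$, all $t\geq0$ and all $p\geq1$, we have $\mathbb{E}\mathrm{Tr}(A_t^p)\leq(Cp)^{2p}n$, where $C$ is a universal constant.
\end{corollary}

\begin{proof}
The case $t=0$ is trivial. For $t>0$, (\ref{lic}) and Proposition \ref{tail} with $R=8/3$ give
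\[
\mathbb{E}\mathrm{Tr}(A_t^p)\leq(8/3)^pn+2t^{-p}e^{-ct^{-1/2}}n.
\]
It remains to note that $x^{2p}e^{-cx}\leq(2p/(ec))^{2p}$ for all $x>0$.
\end{proof}

\begin{remark}\label{sharp}
In this remark only, we use the following result from the preprint \cite[Theorem 1.2]{L26}: if $X$ is an isotropic log-concave random vector and $M$ is a symmetric matrix, then $\mathrm{Var}\langle MX,X\rangle\leq8\,\mathrm{Tr}(M^2)$.

Applied to $(y_i/\sqrt{\lambda_i})_{i\leq k}$, it gives $\mathrm{Var}_\nu(g)\leq8\lambda_k^2S_k$ in (\ref{S}), and hence $S_k\leq8\lambda_k^3$. Let $p\geq600$ and $b=600pt$. By (\ref{key}), for $r<\lambda\leq1/t$,
\[
12\lambda^3f''\leq\frac{36}tf+36p^2f^{1-2/p}\leq\frac p{16t}\big(f+bf^{1-2/p}\big)\leq\frac p{8t}\big(f+b^{p/2}\big).
\]
So (\ref{sym}) gives $D_t\leq\frac p{8t}\big(F_t+(600pt)^{p/2}n\big)$. Part 3) of the proof, with the same weight $t^{-p/8}$, now bounds the left side of (\ref{mom}) by $(600pt)^{p/2}n$. Take $p=1/(2400et)$, and use the trivial bound $n$ if this is less than $600$. We obtain
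\[
\sum_{i=1}^n\mathbb{P}(\lambda_{i;t}>2)\leq2e^{-c/t}n,\qquad t>0.
\]
As in Corollary \ref{cor}, it follows that $\mathbb{E}\mathrm{Tr}(A_t^p)\leq(Cp)^pn$ for all $p\geq1$ and $t\geq0$. These are the tail bound proposed in \cite{G25} and the $p$-moment conjecture of Klartag and Lehec recorded there.
\end{remark}

\section{Appendix}

For completeness we recall the standard derivation of (\ref{v}) and (\ref{D}). The solution of (\ref{sl}) has the form
\[
\rho_t(x)=\frac{e^{\langle\theta_t,x\rangle-t|x|^2/2}\rho(x)}{\int e^{\langle\theta_t,y\rangle-t|y|^2/2}\rho(y)\,dy},\qquad \theta_t=B_t+\int_0^ta_s\,ds;
\]
see \cite{LV24,KL24}. Thus $\mu_t$ is $t$-uniformly log-concave. A log-concave density decays exponentially and $\theta_0=0$. By dominated convergence, all moments of $\mu_t$ are therefore continuous in $t$, including at $t=0$. Integrating (\ref{sl}) against $x$ and $x\otimes x$ gives $da_t=A_t\,dB_t$ and
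\begin{align}
dA_t=\sum_{k=1}^nH_{k;t}\,dB_{k;t}-A_t^2\,dt,\qquad H_{k;t}=\int(x-a_t)_k\,(x-a_t)\otimes(x-a_t)\,d\mu_t(x).\label{dA}
\end{align}

Let $\Phi(A)=\mathrm{Tr}f(A)$ for symmetric $A$ with eigenvalues $\lambda_i$. If a symmetric matrix $H$ has entries $H_{ij}$ in an orthonormal eigenbasis of $A$, then
\begin{align}
\Phi'(A)[H]=\mathrm{Tr}\big(f'(A)H\big),\qquad\Phi''(A)[H,H]=\sum_{i,j}\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}H_{ij}^2.\label{hess}
\end{align}
For $f(\lambda)=\lambda^m$ this follows by expanding $\mathrm{Tr}(A+sH)^m$, whose second derivative at $s=0$ is $m\sum_{l=0}^{m-2}\mathrm{Tr}(A^lHA^{m-2-l}H)$. A general $f\in C^2(\mathbb{R})$ can be approximated by polynomials, together with two derivatives, uniformly on compact intervals. The right sides of (\ref{hess}) then converge locally uniformly in $A$ and $H$. Hence $\Phi$ is $C^2$ and (\ref{hess}) holds.

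By It\^o's formula and (\ref{dA}), the $k$-th coordinate of $v_t$ is $\mathrm{Tr}(f'(A_t)H_{k;t})$, which is (\ref{v}), and
\[
D_t=\frac12\sum_{k=1}^n\Phi''(A_t)[H_{k;t},H_{k;t}]-\mathrm{Tr}\big(f'(A_t)A_t^2\big).
\]
Both are adapted and continuous. The sum over $k$ does not depend on the orthonormal basis used to define the matrices $H_{k;t}$. In an eigenbasis of $A_t$ their entries are $u_{ijk}$, and (\ref{D}) follows.

\end{document}
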